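\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GT}{\mathcal{G}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Optimistic Acceleration of AMSGrad\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The OPT-AMSGrad method of Wang, Li, Karimi and Li supplements AMSGrad with a prediction $m_t$ of the next stochastic gradient $g_t$. When $\|m_t\|\le\|g_t\|$ and $\ip{m_t}{g_t}\ge a\|g_t\|^2$, their main theorem bounds the expected squared gradient by $O(\sqrt{d/T}+d/T)$, a rate that is also available without predictions. Under the same hypotheses we show that the exact rate of OPT-AMSGrad in $a$ and $T$ is $1/(a^2T)$, and that a variant which retains its predictions has the dimension-free rate $1/(aT)$. For arbitrary predictions the variant has rate $1/(aT)+\sqrt V/T$, where $V$ measures the total shortfall from correlation $a$. A self-tuning version needs neither $a$ nor $V$. In an oracle model containing the variant, we prove a matching lower bound for all randomized methods. We also prove that methods which ignore the predictions cannot beat $1/(a^2T)$.
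\end{abstract}

\section{Introduction}

Adaptive methods such as \textsc{AMSGrad}~\cite{reddi} are standard tools for stochastic nonconvex optimization. After $T$ iterations they reduce the expected squared gradient to order $T^{-1/2}$, up to logarithms~\cite{chen,zhou,alacaoglu,wangadam}. This is the rate of SGD~\cite{ghadimi}, and no method does better in the bounded-variance model~\cite{arjevani}. A faster rate requires more structure or more information.

One source of information is a prediction of the next gradient. Wang, Li, Karimi and Li~\cite{source} brought this idea from optimistic online learning to \textsc{AMSGrad}. Their main result~\cite[Theorem~2]{source} assumes predictions with correlation at least $a>0$, bounded iterates and bounded stochastic gradients. It gives the rate $O(\sqrt{d/T}+d/T)$ in dimension $d$. The quality $a$ changes only the constants, so the theorem leaves open how much acceleration such predictions can provide.

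This paper answers that question. Its \textbf{contributions} are the following.
\begin{itemize}
\item We change one line of \textsc{OPT-AMSGrad} so that the predicted step is kept. The resulting \emph{committed} method, \textsc{COPT-AMSGrad}, has the dimension-free rate $O(1/(aT))$ under the hypotheses of~\cite{source}, without bounded iterates. For arbitrary predictions its rate is $O(1/(aT)+\sqrt V/T)$, where $V$ is the expected correlation deficit (Theorem~\ref{thm:main}).
\item A self-tuning version attains this bound for the best $a$ in hindsight, with no logarithmic loss. It keeps the rate $O(T^{-1/2})$ under adversarial predictions (Theorem~\ref{thm:adapt}).
\item The unmodified \textsc{OPT-AMSGrad}, with its best constant step size, has rate $\Theta(1/(a^2T))$ in $a$ and $T$ (Theorem~\ref{thm:orig}).
\item We prove matching lower bounds for randomized methods (Theorem~\ref{thm:lower}). Under the hypotheses of~\cite{source}, the minimax rate for large $T$ is $\Theta(L\Delta/(aT))$ with access to the predictions and $\Theta(L\Delta/(a^2T))$ without it. Here $L$ is the smoothness constant and $\Delta$ is the initial gap.
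\end{itemize}

\textbf{Notations:} Squares, roots, quotients and maxima of vectors are taken entrywise, and $x[i]$ is the $i$th entry of $x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|x\|_D^2=\ip{x}{Dx}$ and $1/\infty=0$.

\section{Preliminaries}

\textbf{Optimistic online learning.}
An optimistic learner receives a prediction $m_t$ before the gradient $g_t$. The classical regret bounds depend on the additive error $\sum_t\|g_t-m_t\|^2$~\cite{chiang,rakhlin}. A second line of work assumes only that $m_t$ and $g_t$ are positively correlated~\cite{dekel,bhaskara}. We use one quantity for both notions. For $a\in(0,\infty]$, the \emph{correlation deficit} of round $t$ is
\[
q_t(a)=s_t-\frac2a\ip{m_t}{g_t},\qquad\text{where } s_t=\|g_t\|^2+\|m_t\|^2 .
\]
Thus $q_t(1)=\|g_t-m_t\|^2$ and $q_t(\infty)=s_t$. For small $a$, the deficit can be negative even when the additive error is as large as the gradient.

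\medskip
\textbf{Adaptive optimization methods.}
Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Starting from $\theta_0=0$ and $v_0=\hat v_0=\epsilon\mathbf 1$, \textsc{AMSGrad} maintains
\begin{equation}\label{eq:ams}
\theta_t=\beta_1\theta_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\hat v_t=\max(\hat v_{t-1},v_t).
\end{equation}
Put $D_t=\operatorname{diag}(\sqrt{\epsilon/\hat v_t})$, so that $I=D_0\succeq D_1\succeq\dots\succ0$. The usual step $\eta\theta_t/\sqrt{\hat v_t}$ equals $\gamma D_t\theta_t$ with $\gamma=\eta/\sqrt\epsilon$.

We let $\kappa$ denote any constant such that $D_t\succeq\kappa^{-1}I$ almost surely for all $t$. If $\|g_t\|\le M$, one can take $\kappa=\max\{1,M/\sqrt\epsilon\}$. For unbounded gradients one may cap $\hat v_t$ at $\kappa^2\epsilon$ for a chosen $\kappa\ge1$. This does not affect the proofs of the upper bounds.

\section{\textsc{COPT-AMSGrad} Algorithm}

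Algorithm~\ref{alg:main} contains both the old and the new method.

\begin{algorithm}[H]
\caption{\textsc{OPT-AMSGrad} and \textsc{COPT-AMSGrad}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Required}: $\beta_1,\beta_2,\epsilon,\gamma$ and $w_1\in\RR^d$. Set $\tilde w_1=w_1$ and $h_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Obtain a stochastic gradient $g_t$ at $w_t$ and update \eqref{eq:ams}.
\STATE $\tilde w_{t+1}=\tilde w_t-\gamma(D_t\theta_t+c_t)$.
\STATE $w_{t+1}=\tilde w_{t+1}-\gamma D_th_{t+1}$, where $h_{t+1}=\beta_1\theta_{t-1}+(1-\beta_1)m_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choice $c_t=0$ is \textsc{OPT-AMSGrad}~\cite[Algorithm~2]{source}. There a prediction moves one query point and is then discarded. \textsc{COPT-AMSGrad} instead uses
\begin{equation}\label{eq:commit}
c_t=\mu_tm_t+e_t,\qquad e_t=\frac{(D_{t-1}-D_t)\theta_t}{1-\beta_1},
\end{equation}
where the weight $\mu_t\in[0,1]$ is chosen before $g_t$ is seen. The term $\mu_tm_t$ retains the prediction. The term $e_t$ cancels the bias caused by the dependence of $D_t$ on $g_t$, and this removes $d$ from the bounds. The extra work is $O(d)$ per round. Our upper bounds also hold if every $h_t$ is replaced by zero, in which case $m_t$ may be computed after $w_t$.

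The acceleration comes from the following balance. A stochastic gradient step gains about $\gamma\|\nabla f\|^2$ and loses about $L\gamma^2\EE\|g_t\|^2$. A step along an $a$-correlated prediction gains at least $\gamma a\,\EE\|g_t\|^2$. This gain grows with the noise, and it pays for the loss whenever $\gamma\lesssim a/L$.

The gain can also be measured, since $\ip{m_t}{g_t}$ is an unbiased estimate of $\ip{m_t}{\nabla f(w_t)}$. Algorithm~\ref{alg:adapt} tracks the unpaid loss in a counter $C$ and halves the step size when $C$ exceeds a budget.

\begin{algorithm}[H]
\caption{Self-tuning \textsc{COPT-AMSGrad}}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE \textbf{Required}: $\beta_1,\beta_2,\epsilon,w_1$, constants $\Lambda,M$ and a budget $B$.
\FOR{epochs $k=1,2,\dots$}
\STATE Restart \textsc{COPT-AMSGrad} from its initial state, with $\gamma=2^{-k}/\Lambda$, weight $0$ and $C=0$.
\WHILE{$C\le B$}
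\STATE Perform the next round $t$, using the current weight $\mu_t$.
\STATE $C\leftarrow C+\Lambda\gamma^2s_t-\gamma\mu_t\ip{m_t}{g_t}$.
\STATE Let $\mu_{t+1}$ be the projection of $\mu_t+\Lambda\gamma\ip{m_t}{g_t}/M^2$ onto $[0,1]$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\textbf{More notations.}
Let $\mathcal F_t$ contain everything that precedes the sample $g_t$, including $m_t$, $w_t$ and $\mu_t$, and write $\EE_t=\EE[\,\cdot\mid\mathcal F_t]$. Throughout, $g_t$ and $m_t$ are square integrable and $\EE_tg_t=\nabla f(w_t)$. Set
\[
\GT=\frac1T\sum_{t=1}^T\EE\|\nabla f(w_t)\|^2,\qquad \Lambda=\frac{4L}{(1-\beta_1)^2}.
\]
For a constant step size, $\GT$ is the random-termination criterion of~\cite{source}. All proofs are in the Appendix.

\subsection{Finite-Time Analysis in the Nonconvex Case}

We keep the numbering of the hypotheses in~\cite{source}. Its hypothesis H1, that the iterates are bounded, is never used.
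\begin{description}
\item[H2.] The gradient of $f:\RR^d\to\RR$ is $L$-Lipschitz, and $f(w_1)-\inf f\le\Delta$, where $\Delta>0$.
\item[H3$(a)$.] For a constant $a\in(0,1]$ and all $t$, $\|m_t\|\le\|g_t\|$ and $\ip{m_t}{g_t}\ge a\|g_t\|^2$ almost surely.
\item[H4.] For all $t$, $\|g_t\|\le M$ and $\|m_t\|\le M$ almost surely.
\end{description}
Our $a$ is the constant $a_m$ of~\cite[Theorem~2]{source}. Under H3$(a)$, the bound on $m_t$ in H4 follows from the bound on $g_t$.

\begin{Lemma}\label{lem:h3}
H3$(a)$ implies
\[
q_t(a)\le0,\qquad \ip{m_t}{\nabla f(w_t)}\ge a\,\EE_t\|g_t\|^2,\qquad
\EE_t\|g_t\|^2\le a^{-2}\|\nabla f(w_t)\|^2 .
\]
\end{Lemma}

The last inequality is the strong growth condition. It shows that H3 is restrictive, because the noise must vanish at stationary points. Our main theorem therefore does not assume H3.

\begin{Theorem}\label{thm:main}
Assume H2. Let $a\in(0,\infty]$ and $V\ge0$ satisfy $\EE\sum_{t=1}^Tq_t(a)\le V$, with $V>0$ if $a=\infty$. Run \textsc{COPT-AMSGrad} with any $\beta_1,\beta_2\in[0,1)$ and
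\[
\gamma=\min\Big\{\frac a{2\Lambda},\sqrt{\frac{\Delta}{\Lambda V}}\Big\},\qquad \mu_t=\frac{2\Lambda\gamma}a .
\]
Then
\[
\GT\le\frac{2\kappa}T\Big(\frac{\Lambda\Delta}a+\sqrt{\Lambda\Delta V}\Big).
\]
\end{Theorem}

Under H3$(a)$ we may take $V=0$, which gives $\GT\le2\kappa\Lambda\Delta/(aT)$. The same bound holds when the correlation is present only on average over samples and rounds. If H4 holds and H3$(a)$ fails in an expected number $b$ of rounds, we may take $V=4M^2b/a$. Under H4 with arbitrary predictions, the choice $a=\infty$, $V=2M^2T$ gives $\GT\le2\kappa M\sqrt{2\Lambda\Delta/T}$.

Under H3 one step size serves all horizons.

\begin{Corollary}\label{cor:h3}
Assume H2 and H3$(a)$. Run \textsc{COPT-AMSGrad} with $\gamma=a/(4\Lambda)$ and $\mu_t=1$. Then, with $\kappa=\infty$ allowed,
\[
\sum_{t=1}^\infty\EE\|\nabla f(w_t)\|^2\le\frac{4\Lambda\Delta}a\min\Big\{\kappa,\frac2a\Big\}.
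\]
In particular, $\nabla f(w_t)\to0$ almost surely. If H4 also holds, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^\infty\|\nabla f(w_t)\|^2\le8\kappa\Big(\frac{\Lambda\Delta}a+M^2\log\frac1\delta\Big).
\]
\end{Corollary}

\subsection{Predictions of Unknown Quality}

Let $V_T(a)=\max_I\sum_{t\in I}q_t(a)$, where $I$ ranges over the intervals of $\{1,\dots,T\}$, including the empty interval. Rounds are counted across epochs.

\begin{Theorem}\label{thm:adapt}
Assume H2 and H4, and let $B\ge\Delta+M^2/\Lambda$. For every $T$, Algorithm~\ref{alg:adapt} satisfies
\[
\GT\le\frac{8\kappa}T\;\EE\inf_{a\in(0,\infty]}\Big\{\Lambda B\Big(1+\frac4a\Big)+2\sqrt{\Lambda B\,V_T(a)}\Big\}.
\]
\end{Theorem}

A single algorithm thus has three guarantees. Its rate is $O(1/(aT))$ if H3$(a)$ happens to hold. Taking $a=1$ gives the rate $O\big(T^{-1}(1+\EE\sqrt{\sum_t\|g_t-m_t\|^2})\big)$. Taking $a=\infty$ gives $O(T^{-1/2})$ for any predictions. The price of adaptation is that $\Lambda\Delta$ becomes $\Lambda\Delta+M^2$ and the deficit is measured on its worst interval.

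\subsection{The Exact Rate of \textsc{OPT-AMSGrad}}

The original algorithm also converges at rate $1/T$, but with a worse dependence on $a$.

\begin{Theorem}\label{thm:orig}
Consider \textsc{OPT-AMSGrad} with any $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] Assume H2 and H4, and put $E=d(\kappa-1)M^2/(1-\beta_1)$. For every $\gamma>0$,
\[
\GT\le\frac{\kappa\Delta}{\gamma T}+2\kappa\Lambda\gamma M^2+\frac ET .
\]
If H3$(a)$ also holds and $\gamma=a^2/(4\kappa\Lambda)$, then
\[
\GT\le\frac{8\kappa^2\Lambda\Delta}{a^2T}+\frac{2E}T .
\]
\item[(ii)] Fix $L,\Delta,M>0$ and $0<a\le1/18$. There is $T_0$ such that, for every $T\ge T_0$ and every $\gamma>0$, some problem with $d\le3$ satisfies H2, H3$(a)$ and H4 in rounds $1,\dots,T$ and has
\[
\GT\ge c(\beta_1)\frac{L\Delta}{a^2T}.
\]
The constant $c(\beta_1)>0$ depends only on $\beta_1$.
\end{itemize}
\end{Theorem}

For fixed $\epsilon$, the first inequality with $\eta=1/\sqrt{dT}$ recovers the rate $O(\sqrt{d/T}+d/T)$ of~\cite{source}, without H1 or H3.

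\subsection{Lower Bounds for Randomized Methods}

We use the following oracle model, with starting point $0$. In round $t$, the method chooses an anchor $x_t$ from its random seed and past observations, and receives $m_t$. It then chooses any $w_t$ such that
\begin{equation}\label{eq:look}
\|w_t-x_t\|\le a\|m_t\|/L,
\end{equation}
and receives $g_t$. After $T$ rounds it outputs an arbitrary point $\hat w$. An instance consists of $f$ and the conditional laws of $m_t$ and $g_t$. We require it to satisfy the stated hypotheses against every method.

Condition~\eqref{eq:look} keeps the query near the point for which the prediction was issued. It places no restriction on how $m_t$ is used in later rounds. For finite $a$, the algorithm of Theorem~\ref{thm:main} fits this model, because $m_t$ moves its query by at most $\gamma\|m_t\|$ and $\gamma\le a/L$. A method is \emph{prediction-free} if it takes $w_t=x_t$ and never reads the predictions.

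\begin{Theorem}\label{thm:lower}
There are universal constants $a_0,c>0$ with the following property. Let $0<a\le a_0$, $V\ge0$, $T\ge1$ and $M^2\ge L\Delta>0$. Then there is a dimension $d$ in which both statements below hold.
\begin{itemize}
\item[(i)] For every randomized method, some instance satisfies H2, H4 and $\sum_{t\le T}\max\{q_t(a),0\}\le V$ almost surely, and has
\[
\EE\|\nabla f(\hat w)\|^2\ge c\min\Big\{\frac{L\Delta}{aT}+\frac{\sqrt{L\Delta V}}T,\ M\sqrt{\frac{L\Delta}T},\ L\Delta\Big\}.
\]
If $V=0$, the instance satisfies H3$(a)$.
\item[(ii)] For every randomized prediction-free method, some instance satisfies H2, H3$(a)$ and H4, and has
\[
\EE\|\nabla f(\hat w)\|^2\ge c\min\Big\{\frac{L\Delta}{a^2T},\ M\sqrt{\frac{L\Delta}T},\ L\Delta\Big\}.
\]
\end{itemize}
\end{Theorem}

Both bounds are tight up to universal constants. The first entry in (i) is attained by Theorem~\ref{thm:main} with a uniformly chosen iterate, whenever $\kappa$ and $1/(1-\beta_1)$ are bounded. For example, one can take $\beta_1=0.9$ and $\epsilon=M^2/4$. For SGD with step $\gamma$, smoothness gives
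\[
\GT\le\frac{\Delta}{\gamma T}+\frac{L\gamma}{2T}\sum_{t\le T}\EE\|g_t\|^2 .
\]
With $\gamma=\sqrt{2\Delta/(LM^2T)}$ this attains the second entries. With $\gamma=a^2/L$ and Lemma~\ref{lem:h3} it attains the first entry in (ii). The third entries are attained by the starting point, since $\|\nabla f(0)\|^2\le2L\Delta$.

\section{Comparison to related methods}

\textbf{Comparison to \textsc{OPT-AMSGrad}~\cite{source}.}
Under the hypotheses of that paper, Theorem~\ref{thm:main} improves $T^{-1/2}$ to $T^{-1}$. It also removes the dimension, the bounded iterates and the condition $\beta_1<\beta_2$. Our leading terms contain $\kappa$, so the earlier bound can be numerically smaller when $\epsilon$ is tiny and the horizon is short. The calculation in~\cite[Lemma~3]{source} uses $w_{t+1}-\tilde w_t$ in place of $w_{t+1}-w_t$, which in effect treats the prediction as retained. Theorems~\ref{thm:main} and~\ref{thm:orig} show that this distinction changes the rate. We do not rely on any proof in~\cite{source}.

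\medskip
\textbf{Comparison to nonconvex optimization works.}
The closest fast rate is $O(\rho L\Delta/T)$ for SGD under strong growth with constant $\rho$, due to Vaswani, Bach and Schmidt~\cite{vaswani}. Combined with Lemma~\ref{lem:h3}, it gives $O(L\Delta/(a^2T))$. Theorem~\ref{thm:main} gains a further factor $1/a$, and Theorem~\ref{thm:lower}(ii) shows that no analysis of a prediction-free method can do so.

Optimism also appears in online-to-nonconvex conversions~\cite{cmo,patitucci}. With a Lipschitz Hessian, \cite{patitucci} reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ queries at noise level $\sigma$. Those methods build their predictions from the gradient oracle, whereas we take the predictor as given.

Our auxiliary momentum sequence is a standard device~\cite{yan,chen}. The term $e_t$ serves the same purpose as the delayed step sizes of~\cite{liorabona}.

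\medskip
\textbf{Comparison to online learning with hints.}
Dekel et al.~\cite{dekel} showed that $a$-correlated hints give regret of order $a^{-1}\log T$ on strongly convex sets. Bhaskara et al.~\cite{bhaskara} made the bound dimension-free and robust, with regret $O(a^{-1}(1+\sqrt b)\log T)$ for $b$ bad hints. The idea that the gain from a hint pays for a second-order term comes from these works. Their arguments use linear losses and the curvature of the feasible set, while our problem is unconstrained and nonconvex.

Algorithm~\ref{alg:adapt} combines the doubling trick with three known ideas. It learns a scalar weight on the hint~\cite{cutkosky}, it uses an observable surrogate for the descent inequality~\cite{zhuang}, and it runs projected online gradient descent~\cite{zinkevich}.

\medskip
\textbf{Comparison to known lower bounds.}
Our hard function uses the gated-chain idea of Carmon et al.~\cite{carmon}. As in Arjevani et al.~\cite{arjevani}, noise delays progress at the end of the discovered chain. Their oracle reveals a coordinate through a rare large sample. Here every sample must be bounded and correlated with a prediction, so we hide a high-dimensional vector in each link and use conditioned Gaussian noise. The new content of Theorem~\ref{thm:lower} is the dependence on $a$ and $V$ and the separation between (i) and (ii). We make no novelty claim for its $T^{-1/2}$ branch.

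\section{Conclusion}

Predictions with correlation $a$ allow the nonconvex rate $1/(aT)$, and this rate is optimal in the oracle model above. Methods that ignore the predictions are limited to $1/(a^2T)$, as is \textsc{OPT-AMSGrad} with a constant step size. The acceleration survives imperfect predictions and does not require knowing their quality.

The minimax statements assume $a\le a_0$, $M^2\ge L\Delta$, high dimension and condition~\eqref{eq:look}. We do not show that a particular extrapolation rule produces good predictions, or that the diagonal preconditioner improves the worst case.

\appendix

\section{Proofs of Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:h3}]
The first claim follows from $s_t\le2\|g_t\|^2\le\frac2a\ip{m_t}{g_t}$. Since $m_t$ is $\mathcal F_t$-measurable, conditional expectations in H3 give
\[
a\,\EE_t\|g_t\|^2\le\ip{m_t}{\nabla f(w_t)}\le\|m_t\|\,\|\nabla f(w_t)\|\le(\EE_t\|g_t\|^2)^{1/2}\|\nabla f(w_t)\| .
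\]
This proves the other two claims.
\end{proof}

Define $p_t=D_{t-1}g_t+c_t-e_t$, with $e_t$ as in \eqref{eq:commit}. For \textsc{COPT-AMSGrad} we have $p_t=D_{t-1}g_t+\mu_tm_t$. For \textsc{OPT-AMSGrad} we have $p_t=D_{t-1}g_t-e_t$.

\begin{Lemma}\label{lem:descent}
Under H2, both methods satisfy, on every sample path and for every $n$,
\[
\sum_{t=1}^n\ip{\nabla f(w_t)}{p_t}\le\frac\Delta\gamma+\Lambda\gamma\sum_{t=1}^ns_t .
\]
\end{Lemma}

\begin{proof}
Let $z_t=\tilde w_t-\frac{\gamma\beta_1}{1-\beta_1}D_{t-1}\theta_{t-1}$, so that $z_1=w_1$. Using $\beta_1\theta_{t-1}=\theta_t-(1-\beta_1)g_t$, we obtain
\begin{align}
z_{t+1}-z_t&=-\gamma c_t-\frac{\gamma}{1-\beta_1}\big(D_t\theta_t-\beta_1D_{t-1}\theta_{t-1}\big)=-\gamma p_t,\label{eq:z}\\
w_t-z_t&=\gamma D_{t-1}\Big(\frac{\beta_1}{1-\beta_1}\theta_{t-1}-h_t\Big).\label{eq:wz}
\end{align}
For a vector sequence $x$ write $|x|=(\sum_{t=1}^n\|x_t\|^2)^{1/2}$, and put $Q^2=\sum_{t=1}^ns_t$. Summing the inequality $\|\theta_t\|^2\le\beta_1\|\theta_{t-1}\|^2+(1-\beta_1)\|g_t\|^2$ gives $|\theta|\le Q$. The matrices $D_t$ and $D_{t-1}-D_t$ have norm at most one. The triangle inequality therefore gives
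\[
|h|\le Q,\qquad |e|\le\frac Q{1-\beta_1},\qquad |p|\le\frac{2Q}{1-\beta_1},\qquad |w-z|\le\frac{\gamma Q}{1-\beta_1}.
\]
By smoothness,
\[
f(z_{t+1})\le f(z_t)-\gamma\ip{\nabla f(w_t)}{p_t}+L\gamma\|w_t-z_t\|\,\|p_t\|+\frac{L\gamma^2}2\|p_t\|^2 .
\]
Sum over $t\le n$. By Cauchy--Schwarz, each of the last two terms contributes at most $2L\gamma^2Q^2/(1-\beta_1)^2$. Use $f(z_1)-f(z_{n+1})\le\Delta$ and divide by $\gamma$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:h3}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $\gamma$ ensures $\mu_t\in[0,1]$. Since $D_{t-1}$, $\mu_t$ and $m_t$ are $\mathcal F_t$-measurable,
\begin{equation}\label{eq:cond}
\EE_t\ip{\nabla f(w_t)}{p_t}=\|\nabla f(w_t)\|_{D_{t-1}}^2+\EE_t\big[\mu_t\ip{m_t}{g_t}\big].
\end{equation}
Moreover, $\Lambda\gamma s_t-\mu_t\ip{m_t}{g_t}=\Lambda\gamma q_t(a)$. Taking expectations in Lemma~\ref{lem:descent} yields
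\[
\frac{T\GT}\kappa\le\frac\Delta\gamma+\Lambda\gamma V .
\]
Finally, $\Delta/\gamma\le2\Lambda\Delta/a+\sqrt{\Lambda\Delta V}$ and $\Lambda\gamma V\le\sqrt{\Lambda\Delta V}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:h3}]
Define
\[
A_t=\|\nabla f(w_t)\|_{D_{t-1}}^2+\frac a2\EE_t\|g_t\|^2,\qquad
Y_t=\frac a2\|g_t\|^2-\ip{\nabla f(w_t)}{D_{t-1}g_t},\qquad X_t=Y_t-\EE_tY_t .
\]
We have $\Lambda\gamma s_t\le\frac a2\|g_t\|^2$. Lemmas~\ref{lem:h3} and~\ref{lem:descent} thus give $\sum_{t\le n}a\EE_t\|g_t\|^2\le4\Lambda\Delta/a+\sum_{t\le n}Y_t$. Subtracting $\sum_{t\le n}\EE_tY_t$ from both sides, we get
\begin{equation}\label{eq:A}
\sum_{t\le n}A_t\le\frac{4\Lambda\Delta}a+\sum_{t\le n}X_t .
\end{equation}
By Jensen's inequality, $A_t\ge(\kappa^{-1}+a/2)\|\nabla f(w_t)\|^2$. Take expectations in \eqref{eq:A} and let $n\to\infty$ to obtain the first bound. The series $\sum_t\|\nabla f(w_t)\|^2$ is then finite almost surely.

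Under H4 we have $\|\nabla f(w_t)\|\le M$, so $|X_t|\le3M^2$. Also,
\[
\EE_tX_t^2\le\EE_tY_t^2\le\frac{a^2M^2}2\EE_t\|g_t\|^2+2M^2\|\nabla f(w_t)\|_{D_{t-1}}^2\le2M^2A_t .
\]
Let $\lambda=1/(4M^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\EE_te^{\lambda X_t}\le e^{\lambda A_t/2}$. Hence $\exp(\lambda\sum_{t\le n}(X_t-A_t/2))$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,
\[
\sum_{t\le n}X_t\le\frac12\sum_{t\le n}A_t+4M^2\log\frac1\delta\qquad\text{for all }n .
\]
Substituting into \eqref{eq:A} proves the second bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

Let $I_k$ be the set of rounds $t\le T$ in epoch $k$, and let $N$ be the last epoch with $I_N\ne\emptyset$. Write $\gamma_k=2^{-k}/\Lambda$, and let $C_k$ be the value of the counter after the last round of $I_k$. In the first round of an epoch, $D_{t-1}$ denotes the reset value $I$.

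\medskip\textbf{Cost of an epoch.}
Lemma~\ref{lem:descent} holds pathwise on each nonempty $I_k$. The event $\{t\in I_k\}$ belongs to $\mathcal F_t$. Hence \eqref{eq:cond} gives
\[
\frac1\kappa\,\EE\sum_{t\in I_k}\|\nabla f(w_t)\|^2\le\frac1{\gamma_k}\EE\big[\mathbf 1\{N\ge k\}(\Delta+C_k)\big].
\]
Each round increases the counter by at most $2\Lambda\gamma_k^2M^2+\gamma_kM^2\le M^2/\Lambda$. The counter is at most $B$ before every round, so $\Delta+C_k\le2B$. Summing over $k$ gives
\begin{equation}\label{eq:epochs}
T\GT\le2\kappa\Lambda B\;\EE\sum_{k=1}^N2^k\le4\kappa\Lambda B\;\EE\,2^N .
\end{equation}

\medskip\textbf{Number of epochs.}
Fix an epoch $k$, and put $x_t=\gamma_k\ip{m_t}{g_t}$ and $\alpha=\Lambda/M^2$. For any $u\in[0,1]$, the projected update satisfies
\[
(\mu_{t+1}-u)^2\le(\mu_t-u)^2-2\alpha(u-\mu_t)x_t+\alpha^2x_t^2 .
\]
Sum over $I_k$ and use $x_t^2\le\gamma_k^2M^2s_t$ and $1/\alpha\le B$. This gives
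\[
\sum_{t\in I_k}(u-\mu_t)x_t\le\frac B2+\Lambda\gamma_k^2\sum_{t\in I_k}s_t .
\]
Now fix $a\in(0,\infty]$. If $2^k\ge4/a$, we may take $u=4\Lambda\gamma_k/a\in[0,1]$, and then
\[
C_k\le\frac B2+\sum_{t\in I_k}\big(2\Lambda\gamma_k^2s_t-ux_t\big)
=\frac B2+2\Lambda\gamma_k^2\sum_{t\in I_k}q_t(a)
\le\frac B2+\frac{2V_T(a)}{4^k\Lambda}.
\]
If $N\ge2$, epoch $k=N-1$ ended with $C_k>B$. Thus either $2^k<4/a$ or $2^k<2\sqrt{V_T(a)/(\Lambda B)}$. On every path, and for every $a$, it follows that
\[
2^N\le2+\frac8a+4\sqrt{\frac{V_T(a)}{\Lambda B}} .
\]
Take the infimum over $a$ and substitute into \eqref{eq:epochs}. \qed

\section{Proof of Theorem~\ref{thm:orig}}

\textbf{Upper bounds.}
Under H4, both $\|\theta_t\|$ and $\|\nabla f(w_t)\|$ are at most $M$. Therefore
\[
\sum_{t\le T}\ip{\nabla f(w_t)}{e_t}\le\frac{M^2}{1-\beta_1}\sum_{t\le T}\operatorname{tr}(D_{t-1}-D_t)\le\frac{M^2d(1-1/\kappa)}{1-\beta_1}=\frac E\kappa .
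\]
Lemma~\ref{lem:descent} now gives
\[
T\GT\le\frac{\kappa\Delta}\gamma+\kappa\Lambda\gamma\,\EE\sum_{t\le T}s_t+E .
\]
The first bound follows from $s_t\le2M^2$. Under H3$(a)$, Lemma~\ref{lem:h3} gives $\EE\sum_ts_t\le2T\GT/a^2$. For the stated $\gamma$ the middle term is then at most $T\GT/2$, which proves the second bound.

\medskip
For part (ii), assume $w_1=0$. Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Choose $C_\varphi\ge1$ that bounds $|\varphi|$ and $|\varphi''|$, and let $\Gamma=2C_\varphi/(1-\beta_1)$. Every requirement below that $T$ be large is uniform in $\gamma$.

\medskip\textbf{Lower bound when $\gamma L\ge\Gamma$.}
Let $d=1$ and $\zeta=\sqrt{L\Delta/(a^2T)}$. Feed the algorithm $g_t=m_t=\zeta$. For large $T$ we have $\zeta^2\le\min\{\epsilon,M^2\}$, so $D_t=1$ and H3$(a)$ and H4 hold. The sequence $h_{t+1}=\theta_t=(1-\beta_1^t)\zeta$ is nondecreasing. Hence
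\[
w_t-w_{t+1}=\gamma(\theta_t+h_{t+1}-h_t)\ge\gamma(1-\beta_1)\zeta\ge2\rho,\qquad\text{where }\rho=C_\varphi\zeta/L .
\]
The summands of $f(w)=\zeta\rho\sum_{t\le T}\varphi((w-w_t)/\rho)$ thus have disjoint supports. This function is $L$-smooth and satisfies $f'(w_t)=\zeta$, so the $g_t$ are its exact gradients. Its initial gap is at most $C_\varphi^2\zeta^2/L$, which is at most $\Delta$ for large $T$. Finally, $\GT=\zeta^2=L\Delta/(a^2T)$.

\medskip\textbf{Lower bound when $\gamma L<\Gamma$.}
Let $d=3$ and put
\[
\bar\gamma=\max\Big\{\gamma,\frac{a^2}L\Big\},\quad
\zeta=\sqrt{\frac\Delta{4\bar\gamma T}},\quad
\sigma=\frac\zeta{18a}\ge\zeta,\quad
\lambda=\frac{(1-\beta_1)^2L}{1024\,\Gamma},\quad \nu=\gamma\lambda .
\]
Then $\sqrt\nu\le(1-\beta_1)/32$. For large $T$ we have $18\sigma^2\le\min\{\epsilon,M^2\}$.

Let $f(w)=\phi(w[1])+\lambda w[2]^2/2$, where $\phi'(x)$ is the projection of $\zeta+L(x+\Delta/(2\zeta))$ onto $[0,\zeta]$. This function is $L$-smooth. Its initial gap is $\Delta/2+\zeta^2/(2L)$, which is at most $\Delta$ for large $T$. With independent $\xi_t$ uniform on $\{\pm\sigma\}$, set
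\[
m_t=(\sigma,0,0),\qquad g_t=\nabla f(w_t)+(0,\xi_t,\xi_t).
\]

We show by induction that $|\lambda z_t[2]|\le2\sigma$, $|g_t[2]|\le4\sigma$ and $D_t=I$. Suppose the first claim holds at time $t$ and the other two hold at all earlier times. By \eqref{eq:wz}, the quantity $r_t=\lambda(w_t-z_t)[2]$ satisfies
\[
|r_t|\le\frac{4\nu\sigma}{1-\beta_1}\le\frac{\sigma\sqrt\nu}8\le\sigma .
\]
Thus $|g_t[2]|=|\lambda z_t[2]+r_t+\xi_t|\le4\sigma$. It follows that $\|g_t\|^2\le18\sigma^2$, so $D_t=I$ and $e_t=0$. By \eqref{eq:z},
\begin{equation}\label{eq:ar}
\lambda z_{t+1}[2]=(1-\nu)\lambda z_t[2]-\nu(\xi_t+r_t).
\end{equation}
This gives $|\lambda z_{t+1}[2]|\le2\sigma$ and closes the induction.

For $t\le T$ and $T\ge1/(18a)$, we have $w_t[1]\ge-\gamma(T\zeta+\sigma)\ge-2\gamma T\zeta\ge-\Delta/(2\zeta)$. Hence $g_t[1]=\zeta$. Consequently
\[
\ip{m_t}{g_t}=18a\sigma^2\ge a\|g_t\|^2,\qquad \|m_t\|=|g_t[3]|\le\|g_t\|\le M,
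\]
so H3$(a)$ and H4 hold.

If $\gamma\le a^2/L$, then $\GT\ge\zeta^2=L\Delta/(4a^2T)$. Otherwise, define $y_1=0$ and $y_{t+1}=(1-\nu)y_t-\nu\xi_t$. By \eqref{eq:ar}, $|\lambda z_t[2]-y_t|\le\sigma\sqrt\nu/8$, and so $|\lambda w_t[2]-y_t|\le\sigma\sqrt\nu/4$. For $t\ge1+1/\nu$,
\[
\EE y_t^2=\frac{\nu\sigma^2}{2-\nu}\big(1-(1-\nu)^{2(t-1)}\big)\ge\frac{\nu\sigma^2}4 .
\]
The triangle inequality in $L^2$ gives $\EE(\lambda w_t[2])^2\ge\nu\sigma^2/16$ for these $t$. Since $1/\nu\le L/(a^2\lambda)$, they make up at least half of the rounds when $T$ is large. Therefore
\[
\GT\ge\frac{\nu\sigma^2}{32}=\frac{\lambda\Delta}{32\cdot1296\,a^2T}.
\]
The ratio $\lambda/L$ depends only on $\beta_1$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first construct a chain of $K$ links, each of which takes $k$ noisy queries to cross. We then equip it with bounded gradients and correlated predictions, and rescale.

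\subsection{The hard function}

Fix positive integers $k,K,n$. Write $x\in\RR^{(K+2)n}$ as blocks $x^{(0)},\dots,x^{(K+1)}\in\RR^n$. The first and last blocks serve only to carry noise. Let $u_1,\dots,u_K$ be independent and uniform on $\{\pm n^{-1/2}\}^n$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $y\in\RR^n$ put
\[
r(y)=\sqrt{1+\|y\|^2},\qquad \psi(y)=\chi(\|y\|),\qquad b_i(y)=1+r(y)-r(y-u_i).
\]
Since $r$ is $1$-Lipschitz and $\|u_i\|=1$, we have $b_i\in[0,2]$. Define
\[
\Phi_1(x)=b_1(x^{(1)}),\qquad
\Phi_i(x)=\psi(x^{(i-1)}-u_{i-1})\,b_i(x^{(i)})\ \ (2\le i\le K),\qquad
F(x)=\sum_{i=1}^K\big(r(x^{(i)})-\Phi_i(x)\big).
\]
We say that $x$ \emph{hits} $i\in\{1,\dots,K\}$ if $\|x^{(i)}-u_i\|\le1/2$. The \emph{level} of $x$ is $\ell(x)=1+\max\{i:x\text{ hits }i\}$, with $\max\emptyset=0$. If $i\ge2$ and $x$ does not hit $i-1$, then $\Phi_i$ vanishes near $x$.

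\begin{Lemma}\label{lem:F}
There is a universal $C_0\ge1$ such that $\|\nabla\Phi_i\|\le C_0$ and $\|\nabla^2\Phi_i\|\le C_0$. With $L_0=1+2C_0$, the function $F$ is $L_0$-smooth, $\|\nabla F\|\le L_0\sqrt K$, and $F(0)-\inf F\le2K$. If $\ell(x)\le K$, then $\|\nabla F(x)\|\ge1/5$.
\end{Lemma}

\begin{proof}
The gradient and Hessian of $r$ have norm at most one. The Hessian of $\psi$ has eigenvalues $\chi''(\|y\|)$ and $\chi'(\|y\|)/\|y\|$, and it vanishes for $\|y\|<1/4$. So $\psi$, $b_i$ and their first two derivatives are bounded independently of $n$, and the product rule gives $C_0$.

The functions $\Phi_i$ with indices of the same parity depend on disjoint blocks. This gives the smoothness and gradient bounds. Also $F(0)\le K$ and $F\ge-K$.

Suppose $\ell(x)\le K$. Then $x$ does not hit $K$, so there is a smallest $j$ for which $y=x^{(j)}-u_j$ has norm greater than $1/4$. The factor multiplying $b_j$ in $\Phi_j(x)$ equals one. Block $j$ of $\nabla F(x)$ is therefore
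\[
\nabla r(y)+b_{j+1}(x^{(j+1)})\big(-\nabla\psi(y)\big),
\]
where the second term is absent if $j=K$. Both terms are nonnegative multiples of $y$. Hence $\|\nabla F(x)\|\ge\|\nabla r(y)\|\ge1/\sqrt{17}>1/5$.
\end{proof}

\subsection{Gaussian noise delays every link}

Set $R^2=8C_0^2k$. Let $\mathcal N(x)$ be the centered Gaussian law with independent entries of variance $R^2/(2n)$ in blocks $\ell(x)-1$ and $\ell(x)$, and zeros elsewhere. The \emph{Gaussian oracle} answers a query $x$ with $\nabla F(x)+\xi$, using a fresh $\xi\sim\mathcal N(x)$.

\begin{Lemma}\label{lem:hide}
Let $y_1,\dots,y_N$ be the queries of any randomized adaptive method to the Gaussian oracle, where $N\le kK$. Over the randomness of $u$, the noise and the method,
\[
\PP\big(\ell(y_t)=K+1\text{ for some }t\le N\big)\le K\sqrt{NK}\,e^{-n/16}.
\]
\end{Lemma}

\begin{proof}
Let $\tau_i=\inf\{t\le N:\ell(y_t)\ge i\}$, so that $\tau_1=1$. Let $\mathcal A_i$ be the event $\tau_{i+1}\le\min\{N,\tau_i+k\}$. If $\tau_{K+1}\le N\le kK$, then one of $\mathcal A_1,\dots,\mathcal A_K$ occurs. It suffices to prove $\PP(\mathcal A_i)\le\sqrt{NK}\,e^{-n/16}$.

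Fix $i$, and condition on the seed and on $u_1,\dots,u_{i-1}$. Define
\[
F^\circ(x)=\sum_{j=1}^Kr(x^{(j)})-\sum_{j<i}\Phi_j(x),\qquad
\ell^\circ(x)=1+\max\{j<i:x\text{ hits }j\}.
\]
Neither depends on $u_i,\dots,u_K$. We run the method in two auxiliary experiments.

Under $\PP^\circ$, the answer to $y_t$ is $\nabla F^\circ(y_t)+\xi_t$, where the Gaussian noise is placed in blocks $\ell^\circ(y_t)-1$ and $\ell^\circ(y_t)$. Under $\PP'$, this answer is shifted by
\[
\delta_t=-\nabla\Phi_i(y_t)\,\mathbf 1\{\tau^\circ\le t<\tau^\circ+k\},\qquad
\tau^\circ=\inf\{t:\ell^\circ(y_t)=i\}.
\]
Given $u$, the shift $\delta_t$ is determined before the $t$th answer. It can be nonzero only if $\ell^\circ(y_t)=i$, and it then lies in the two noisy blocks. On every path, $\sum_t\|\delta_t\|^2\le kC_0^2$. Let $\mathcal H$ be the event that some query hits some $j\ge i$.

\emph{Comparison with the true oracle.}
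If $\ell(y)\le i$, then $\ell(y)=\ell^\circ(y)$ and $\nabla F(y)=\nabla F^\circ(y)-\nabla\Phi_i(y)$. If $\ell(y)<i$, then also $\nabla\Phi_i(y)=0$. Drive the true experiment and $\PP'$ with the same Gaussian variables. Their answers agree at all times $t<\min\{\tau_{i+1},\tau_i+k\}$. On $\mathcal A_i$, their queries at time $\tau_{i+1}$ therefore agree. Hence $\PP(\mathcal A_i)\le\PP'(\mathcal H)$.

\emph{Hits under $\PP^\circ$.}
In this experiment the queries are independent of $u_i,\dots,u_K$. If $y$ hits $j$, then $y^{(j)}\ne0$ and $\ip{y^{(j)}/\|y^{(j)}\|}{u_j}\ge\sqrt3/2$. Hoeffding's inequality and a union bound give $\PP^\circ(\mathcal H)\le NKe^{-3n/8}$.

\emph{Change of measure.}
Put $\omega=2n/R^2$ and
\[
Z_\lambda=\exp\Big(\lambda\omega\sum_t\ip{\delta_t}{\xi_t}-\frac{\lambda^2\omega}2\sum_t\|\delta_t\|^2\Big).
\]
Successive conditioning gives $\EE^\circ Z_\lambda=1$ for every $\lambda$. The likelihood ratio $d\PP'/d\PP^\circ$ is $Z_1$, and
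\[
Z_1^2=Z_2\exp\Big(\omega\sum_t\|\delta_t\|^2\Big)\le Z_2\,e^{n/4}.
\]
By Cauchy--Schwarz, $\PP'(\mathcal H)\le e^{n/8}\,\PP^\circ(\mathcal H)^{1/2}\le\sqrt{NK}\,e^{-n/16}$.
\end{proof}

\subsection{Bounded gradients and correlated predictions}

For vectors $p,p'$, let $\mathcal N(x;p,p')$ be the law $\mathcal N(x)$ conditioned on the event
\begin{equation}\label{eq:typ}
\big|\|\xi\|^2-R^2\big|\le\tfrac1{200},\qquad |\ip\xi p|\le\tfrac1{200},\qquad |\ip\xi{p'}|\le\tfrac1{200}.
\end{equation}
This event is invariant under $\xi\mapsto-\xi$, so the conditioned law has mean zero. By Chebyshev's inequality, its total variation distance from $\mathcal N(x)$ is at most
\begin{equation}\label{eq:tv}
200^2R^2\big(R^2+\|p\|^2+\|p'\|^2\big)/n .
\end{equation}

We define two instances with objective $F$, using $L_0$ in place of $L$ in \eqref{eq:look}. Let $x$ be the anchor and $w$ the subsequent query. Put $p=\nabla F(x)$ and $S=(\|p\|^2+R^2)^{1/2}$. If $\ell(x)=K+1$, both instances return $m=p/2$ and $g=\nabla F(w)$. Otherwise they use fresh noise as follows.
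\begin{itemize}
\item Instance I returns $m=(p+\xi')/2$ with $\xi'\sim\mathcal N(x;p,0)$. It then returns $g=\nabla F(w)+\xi$ with $\xi\sim\mathcal N(w;p,2m)$.
\item Instance II returns $m=Sp/(2\|p\|)$. It then returns $g=\nabla F(w)+\xi$ with $\xi\sim\mathcal N(w;p,0)$.
\end{itemize}
In all cases $g$ has mean $\nabla F(w)$ given the past, $m$ and $w$. Set $a_0=1/(6400C_0^2)$.

\begin{Lemma}\label{lem:inst}
Let $0<a\le a_0$. Both instances satisfy $\|m\|^2\le\|g\|^2\le2(L_0^2K+R^2)$. Instance I satisfies $q_t(a)\le4R^2$, and it satisfies H3$(a)$ if $k\le a_0/a$. Instance II satisfies H3$(a)$ if $k\le a_0/a^2$.
\end{Lemma}

\begin{proof}
Note that $a\le1/16$. Condition \eqref{eq:look} gives $\|\nabla F(w)-p\|\le a\|m\|$.

If $\ell(x)=K+1$, then $\|g-2m\|\le a\|m\|$. Hence $\|m\|\le\|g\|\le3\|m\|$ and $\ip mg\ge\|m\|^2\ge a\|g\|^2$. Also $\|g\|\le L_0\sqrt K$. All claims hold in this case.

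Now let $\ell(x)\le K$, so that $\|p\|\ge1/5$. By \eqref{eq:typ} and $S^2\ge8$, both $\|2m\|$ and $\|p+\xi\|$ lie in $[0.99S,1.01S]$. Hence $\|g\|\in[0.95S,1.05S]$. This proves the norm bounds and shows that $\|m\|^2+\|g\|^2\le2S^2$. Consequently
\begin{equation}\label{eq:corr}
\ip mg-a\|g\|^2\ge\ip m{p+\xi}-a\|m\|^2-a\|g\|^2\ge\ip m{p+\xi}-2aS^2 .
\end{equation}

In Instance I, \eqref{eq:typ} gives $\ip m{p+\xi}\ge\frac12\|p\|^2-\frac1{200}$. The right side of \eqref{eq:corr} is therefore at least
\[
\tfrac38\|p\|^2-\tfrac1{200}-2aR^2\ge\tfrac1{100}-2aR^2 .
\]
Thus $q_t(a)\le\frac2a(a\|g\|^2-\ip mg)\le4R^2$. If $k\le a_0/a$, then $aR^2\le1/800$ and H3$(a)$ holds.

In Instance II,
\[
\ip m{p+\xi}\ge\frac S{2\|p\|}\Big(\|p\|^2-\frac1{200}\Big)\ge\frac7{16}S\|p\| .
\]
Also $S/\|p\|\le\sqrt{1+25R^2}\le6R$. If $k\le a_0/a^2$, then $aR\le1/28$, and so $2aS^2\le12aR\,S\|p\|\le\frac37S\|p\|$. Since $\frac37<\frac7{16}$, the right side of \eqref{eq:corr} is nonnegative.
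\end{proof}

\subsection{Completing the proof}

Let $1\le k\le T$ and $K=\lceil3T/k\rceil\le4T/k$. Consider any method on Instance I, or any prediction-free method on Instance II.

On Instance I, regard $2m_t$ and $g_t$ as the answers to the queries $x_t$ and $w_t$. On Instance II, only the answers $g_t$ are read. Count $\hat w$ as a final query. In either case there are at most $2T+1\le kK$ queries.

Couple this interaction, one answer at a time, with the same method run on the Gaussian oracle. Stop at the first disagreement or the first query of level $K+1$. Before that time, the vectors $p,p'$ in \eqref{eq:tv} are bounded independently of $n$, by Lemmas~\ref{lem:F} and~\ref{lem:inst}. Each answer can therefore be coupled with failure probability $O(1/n)$, uniformly over methods. By Lemma~\ref{lem:hide}, for all sufficiently large $n$, depending only on $k$ and $T$, we have $\PP(\ell(\hat w)\le K)\ge1/2$. Lemma~\ref{lem:F} then gives
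\[
\EE\|\nabla F(\hat w)\|^2\ge1/50
\]
on average over $u$, and hence for some fixed $u$.

Now rescale. Put $\zeta^2=kL\Delta/(32L_0^2T)$, define
\[
f(w)=\frac{\zeta^2L_0}L\,F\Big(\frac{Lw}{\zeta L_0}\Big),
\]
and multiply $m_t$ and $g_t$ by $\zeta$. This change preserves unbiasedness and H3$(a)$. It also turns \eqref{eq:look} for $(F,L_0)$ into \eqref{eq:look} for $(f,L)$. The function $f$ is $L$-smooth, and its initial gap is at most $2K\zeta^2L_0/L\le\Delta$. Lemma~\ref{lem:inst} and $C_0\le L_0$ give
\[
\|m_t\|^2\le\|g_t\|^2\le L\Delta\Big(\frac14+\frac{k^2}{2T}\Big).
\]
On Instance I they also give $q_t(a)\le4\zeta^2R^2\le k^2L\Delta/T$. The error satisfies
\begin{equation}\label{eq:final}
\EE\|\nabla f(\hat w)\|^2\ge\frac{\zeta^2}{50}=\frac{kL\Delta}{1600L_0^2T}.
\end{equation}

For part (i), use Instance I with
\[
k=\Big\lfloor\min\Big\{\max\Big(\frac{a_0}a,\sqrt{\frac V{L\Delta}}\Big),\ M\sqrt{\frac T{L\Delta}},\ T\Big\}\Big\rfloor .
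\]
The minimum is at least one, so $k\ge1$ and $k$ is at least half of the minimum. H4 holds because $L\Delta\le M^2$ and $k^2L\Delta/T\le M^2$. If $k\le a_0/a$, then H3$(a)$ holds and every $q_t(a)$ is nonpositive. This is always the case when $V=0$. Otherwise $k^2L\Delta\le V$, and so $\sum_{t\le T}\max\{q_t(a),0\}\le V$. Inequality \eqref{eq:final} now proves (i).

For part (ii), use Instance II with
\[
k=\Big\lfloor\min\Big\{\frac{a_0}{a^2},\ M\sqrt{\frac T{L\Delta}},\ T\Big\}\Big\rfloor\ge1 .
\]
H4 holds as before, and H3$(a)$ holds by Lemma~\ref{lem:inst}. Inequality \eqref{eq:final} proves (ii). Since every sufficiently large block size $n$ works, the block sizes in the two parts can be chosen to give the same dimension $d$. \qed

\end{document}
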